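\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{adjustbox}
\usepackage[square,numbers]{natbib}

\newcommand{\db}{\mathbf{d}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\sbf}{\mathbf{s}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathbf{Reg}^d_T}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{\bf Online Preconditioned Gradient Descent: A Short Dynamic Regret Analysis via One Auxiliary Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For strongly convex and smooth losses, dynamic regret can be controlled by the squared path-length of the minimizers ($C^*_{2,T}$). \citet{chang2020} prove an explicit bound of this type for online preconditioned gradient descent (OPGD), which queries one gradient per round. We give a shorter proof of their theorem, with the same constants. It evaluates the definitions of strong convexity and smoothness at the single point $\xb_t^*+\xb_t-\xb_{t+1}$ and completes a square. It needs no estimate of the gradient norm, no matrix-weighted norm and no parameter tuning. We then show that the same computation allows a step size $2L/\mu$ times larger, where $L/\mu$ is the condition number of the losses. For online gradient descent, this lowers the coefficient of $C^*_{2,T}$ from order $L^4/\mu^3$ to order $L^2/\mu$.
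\end{abstract}

\section{Introduction}
In online optimization, a learner faces an adversary for $T$ rounds \citep{hazan2016}. In round $t\in[T]\triangleq\{1,\ldots,T\}$ the learner commits to a point $\xb_t$, and only then sees the convex function $f_t$ that determines its loss $f_t(\xb_t)$. \emph{Static} regret compares the total loss with that of the best fixed point. \emph{Dynamic} regret \citep{zinkevich2003,besbes2015,jadbabaie2015} lets the benchmark move. With $\xb_t^*$ the minimizer of $f_t$, it is
\begin{equation}\label{eq:regret}
\Reg\triangleq\sum_{t=1}^T\big(f_t(\xb_t)-f_t(\xb_t^*)\big).
\end{equation}
Bounds on \eqref{eq:regret} have to account for how fast the environment changes. The measure used here is the squared path-length of \citet{zhang2017},
\[
C^*_{2,T}\triangleq\sum_{t=2}^T\norm{\xb_t^*-\xb_{t-1}^*}^2 .
\]

The main theorem of \citet[Theorem 1]{chang2020} concerns strongly convex and smooth losses on $\R^n$. It bounds the regret of online preconditioned gradient descent (OPGD) by an explicit combination of $C^*_{2,T}$ and $\norm{\xb_1-\xb_1^*}^2$. Its proof follows the usual analysis of online gradient descent (OGD). That analysis produces a squared gradient as an error term, which must then be estimated and balanced against the other terms.

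We avoid creating this term. Let
\begin{equation}\label{eq:point}
\yb_t\triangleq\xb_t^*+\xb_t-\xb_{t+1},
\end{equation}
so that $\xb_t,\xb_{t+1},\xb_t^*,\yb_t$ form a parallelogram. We bound $f_t(\yb_t)$ from below by strong convexity at $\xb_t$, and from above by smoothness at $\xb_t^*$. This gives two contributions:
\begin{itemize}
\item We prove the theorem of \citep{chang2020} in full, for time-varying preconditioners and with its exact constants, directly from the two definitions (Section \ref{sec:opgd}).
\item We obtain from the same computation a bound for larger step sizes and a wider class of preconditioners, with consequences for OGD and a regularized online Newton method (Section \ref{sec:large}).
\end{itemize}
Both theorems are proved in the Appendix. Neither proof relies on a cited result.

\section{Related Literature}
Table \ref{table} lists squared path-length bounds for unpreconditioned gradient methods on $\mu$-strongly convex, $L$-smooth losses.

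\begin{table}[h!]
\caption{Squared path-length bounds on \eqref{eq:regret} when $\nabla f_t(\xb_t^*)=0$}
\label{table}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{adjustbox}{max width=\columnwidth}
\begin{tabular}{||c c c c||}
\hline
Reference & Gradients per Round & Step Size & Coefficient of $C^*_{2,T}$\\
\hline\hline
\citep{zhang2017} & $O(L/\mu)$ & $1/L$ & $2L$\\
\citep{zhao2018} & $1$ & $\mu/(2L^2+2L\mu)$ & depends on the minimizer sequence\\
\citep{chang2020} & $1$ & $\mu/(2L^2)$ & $4L^4/\mu^3-L^2/\mu$\\
\textbf{This work} & $1$ & $1/L$ & $(L^2/\mu+L)/2$\\
\hline
\end{tabular}
\end{adjustbox}
\end{table}

\citet{mokhtari2016} bound the regret of OGD by the unsquared path-length. \citet{zhang2017} reach $C^*_{2,T}$ with several gradient steps per round and give a lower bound of the same order, and \citet{zhao2021} add a function-variation bound for that algorithm. With one gradient per round, \citet{zhao2018} obtain a squared path-length bound for OGD, assuming that the nonzero increments of the minimizers have comparable lengths. \citet{chang2020} need no such assumption and allow preconditioning. They also study an optimistic Newton method and a multiple-gradient method, which we do not treat.

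Another line of work controls the tracking error $\norm{\xb_t-\xb_t^*}$ or the regret through contraction \citep{madden2021,hadiji2024} or semidefinite programming \citep{syed2023,jakob2025}. For OGD, contraction quickly gives the order $C^*_{2,T}$, but it does not give the constants of \citep{chang2020} (see Section \ref{sec:compare}). The original proof is the only one we know of for the full statement.

{\bf Origin of the Technique:} Comparing a lower and an upper model of a function at a third point is classical. It is the idea behind the co-coercivity of the gradient \citep[Theorem 2.1.5]{nesterov2004}, and optimizing over the third point yields the interpolation inequality of \citet{taylor2017}. Our per-round estimate is also a relative of the standard one-step inequality for gradient descent (e.g., \citep[Lemma 2]{cutler2023}). That inequality bounds $f_t(\xb_{t+1})$, whereas regret charges $f_t(\xb_t)$. Our final completion of a square is equivalent to the use of Young's inequality in \citep{chang2020}. What we add is the choice \eqref{eq:point}, and the observation that with this choice the preconditioner can be handled as a scalar plus a small error.

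\section{Main Results}
We first state the theorem of \citep{chang2020}. We then give its extension to larger step sizes and compare our argument with the earlier ones.

\subsection{Preliminaries}
All functions are differentiable, all matrices are symmetric, and $\norm{\cdot}$ is the Euclidean norm.

\begin{definition}\label{def:sc}
For $\mu>0$, we call $f:\R^n\to\R$ $\mu$-strongly convex if, for all $\xb,\yb\in\R^n$,
\[
f(\yb)\ge f(\xb)+\nabla f(\xb)^\top(\yb-\xb)+\frac{\mu}{2}\norm{\yb-\xb}^2 .
\]
\end{definition}

\begin{definition}\label{def:sm}
For $L>0$, we call $f:\R^n\to\R$ $L$-smooth if, for all $\xb,\yb\in\R^n$,
\[
f(\yb)\le f(\xb)+\nabla f(\xb)^\top(\yb-\xb)+\frac{L}{2}\norm{\yb-\xb}^2 .
\]
\end{definition}

If $f$ has both properties, then $\mu\le L$, and $f$ has a unique minimizer, at which its gradient vanishes.

\subsection{Dynamic Regret Bound for OPGD}\label{sec:opgd}
Algorithm \ref{alg} recalls OPGD. The matrix $\Ab_t$ may depend on $f_t$ and on the past in any way.

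\begin{algorithm}[h]
\caption{OPGD \citep{chang2020}}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\xb_1\in\R^n$, $\eta>0$, and positive definite matrices $\Ab_1,\ldots,\Ab_T$
\FOR{$t=1,\ldots,T$}
\STATE Submit $\xb_t$ and query $\nabla f_t(\xb_t)$
\STATE $\xb_{t+1}=\xb_t-\eta\Ab_t^{-1}\nabla f_t(\xb_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Chang and Shahrampour]\label{thm:main}
Let $0<\lambda'\le\lambda$, and assume the following:
\begin{enumerate}
\item Every $f_t:\R^n\to\R$ is $\mu$-strongly convex and $L$-smooth.
\item Every $\Ab_t$ has its eigenvalues in $[\lambda',\lambda]$.
\item $\lambda/\lambda'<1+\mu^2/(4L^2)$.
\end{enumerate}
Then OPGD with $\eta=\lambda'\mu/(2L^2)$ satisfies
\begin{equation}\label{eq:main}
\Reg\le\frac{L^2}{\mu}\cdot\frac{4L^2\lambda-\mu^2\lambda'}{\mu^2\lambda'-4L^2\lambda+4L^2\lambda'}\,C^*_{2,T}
+\left(\frac{L^2\lambda}{\lambda'\mu}-\frac{\mu}{4}\right)\norm{\xb_1-\xb_1^*}^2 .
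\end{equation}
\end{theorem}

The statement in \citep{chang2020} also assumes bounded minimizers, and its sum of squared increments runs to $T+1$ rather than $T$. It therefore follows from the one above.

\subsection{Improved Dynamic Regret Bound for Larger Step Sizes}\label{sec:large}
Our proof makes little use of the particular value of $\eta$. With different constants, it gives the following.

\begin{theorem}\label{thm:large}
Assume conditions 1 and 2 of Theorem \ref{thm:main}. If $0<\eta\le\lambda'/L$ and $\lambda-\lambda'<2\eta\mu$, then OPGD satisfies
\begin{equation}\label{eq:large}
\Reg\le\frac{\lambda+\lambda'}{4\eta}\left(\norm{\xb_1-\xb_1^*}^2+\frac{2(\lambda'+\eta\mu)}{2\eta\mu-(\lambda-\lambda')}\,C^*_{2,T}\right).
\end{equation}
\end{theorem}

At the step size of Theorem \ref{thm:main}, this covers $\lambda/\lambda'<1+\mu^2/L^2$. So the blow-up of \eqref{eq:main} at the boundary of condition 3 is not a feature of the algorithm. At $\eta=\lambda'/L$, it covers $\lambda/\lambda'<1+2\mu/L$.

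\begin{corollary}\label{cor}
Let every $f_t:\R^n\to\R$ be $\mu$-strongly convex and $L$-smooth.
\begin{enumerate}
\item For $0<\eta\le1/L$, OGD (the case $\Ab_t=\Ib$) satisfies
\[
\Reg\le\frac{1}{2\eta}\norm{\xb_1-\xb_1^*}^2+\frac{1+\eta\mu}{2\eta^2\mu}\,C^*_{2,T}.
\]
\item Suppose that the $f_t$ are twice differentiable and $\zeta>\frac{L(L-\mu)}{2\mu}-\mu$. Then the regularized Newton method $\Ab_t=\nabla^2f_t(\xb_t)+\zeta\Ib$ with $\eta=(\mu+\zeta)/L$ has regret $O(\norm{\xb_1-\xb_1^*}^2+C^*_{2,T})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:large}, first with $\lambda=\lambda'=1$, and then with $\lambda=L+\zeta$ and $\lambda'=\mu+\zeta$. In the second case, $\lambda-\lambda'<2\eta\mu$ is the stated condition on $\zeta$.
\end{proof}

For comparison, \citep[Corollary 3]{chang2020} requires $\zeta>4L^2(L-\mu)/\mu^2-\mu$.

\subsection{Comparison with Earlier Arguments}\label{sec:compare}
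The proof in \citep{chang2020} expands the update in the $\Ab_t$-norm and converts both distances back to the Euclidean norm. It shifts the minimizer using a free parameter and bounds $\nabla f_t(\xb_t)^\top\Ab_t^{-1}\nabla f_t(\xb_t)$ by Lipschitz continuity of the gradient. It then tunes $\eta$ and the free parameter so that strong convexity absorbs the errors.

Our proof keeps only the shift of the minimizer. The weighted norms, the gradient estimate and the tuning are replaced by the two definitions at $\yb_t$ and one use of the Cauchy--Schwarz inequality. The gradient estimate is also what limits the original argument. It costs $\frac{\eta L^2}{2\lambda'}\norm{\xb_t-\xb_t^*}^2$ per round, against a budget of $\frac{\mu}{2}\norm{\xb_t-\xb_t^*}^2$, and so forces $\eta<\lambda'\mu/L^2$. Theorem \ref{thm:large} goes beyond this range.

A contraction argument looks like another shortcut, but it passes through $\Reg\le\frac L2\sum_t\norm{\xb_t-\xb_t^*}^2$, which loses too much. To see this, run OGD on the familiar example of a quadratic moving at constant speed:
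\[
f_t(x)=\frac{\mu}{2}(x-t\delta)^2,\qquad x_1=\delta-\frac{\delta}{\eta\mu},\qquad\delta=\frac1T .
\]
By induction, $x_t=t\delta-\delta/(\eta\mu)$. Also $C^*_{2,T}=(T-1)\delta^2$, so as $T\to\infty$,
\[
\frac{|x_1-x_1^*|^2}{C^*_{2,T}}\to0,\qquad
\frac{\Reg}{C^*_{2,T}}\to\frac{1}{2\eta^2\mu},\qquad
\frac{\frac L2\sum_t|x_t-x_t^*|^2}{C^*_{2,T}}\to\frac{L}{2\eta^2\mu^2}.
\]
For $\eta=\mu/(2L^2)$, the last limit is $2L^5/\mu^4$. This exceeds the coefficient $4L^4/\mu^3-L^2/\mu$ in \eqref{eq:main} whenever $L\ge2\mu$, so that route cannot prove Theorem \ref{thm:main}. The middle limit shows that, for each $\eta\le1/L$, the coefficient of $C^*_{2,T}$ for OGD in Corollary \ref{cor} is optimal up to the factor $1+\eta\mu\le2$.

\section{Discussion of Constrained Setups}
Let $\Xc$ be a closed convex set of diameter $D$ containing $\xb_1$, and let $\xb_t^*$ minimize $f_t$ over $\Xc$. Follow each update by the projection onto $\Xc$ in the $\Ab_t$-norm. The point $\yb_t$ may leave $\Xc$, so we still require strong convexity and smoothness on all of $\R^n$.

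Under this assumption, \eqref{eq:main} and \eqref{eq:large} hold with the extra term $D\sum_{t=1}^T\norm{\nabla f_t(\xb_t^*)}$. Only inequality \eqref{eq:sandwich} of the Appendix needs attention. In the notation used there, optimality of the projection gives $\nabla f_t(\xb_t)^\top\vb_t\le\gb_t^\top\vb_t$, so the left inequality remains true. The right side gains the term $\nabla f_t(\xb_t^*)^\top\sbf_t\le D\norm{\nabla f_t(\xb_t^*)}$.

The constrained bound in \citep[Theorem 7]{chang2020} is printed with $\mu D/(2L)$ in place of $D$, but that factor is too small. Take $\Xc=[0,1]$, $f_t(x)=x^2/2+x$ for all $t$, and $T=x_1=\mu=L=\lambda=\lambda'=1$. The regret is $3/2$, while the printed bound is $5/4$. This does not affect the unconstrained theorem.

\section{Concluding Remarks}
We derived the dynamic regret bound of \citep{chang2020} for OPGD by comparing two quadratic bounds at one point. Smoothness then costs a multiple of the squared step length, which the square $\norm{\xb_t-\xb_t^*}^2$ already contains once it is expanded around $\xb_{t+1}$. Strong convexity is left free to pay for the preconditioner and the motion of the minimizer. This explains both the shorter proof and the larger step sizes. We have not determined the largest ratio $\lambda/\lambda'$ for which a squared path-length bound holds.

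\section{Appendix}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Set
\[
\alpha\triangleq\frac{\lambda}{\eta}-\frac{\mu}{2}=\frac{4L^2\lambda-\mu^2\lambda'}{2\mu\lambda'},
\qquad
\beta\triangleq\frac{\lambda'}{\eta}=\frac{2L^2}{\mu}.
\]
Condition 3 says that $\alpha<\beta$, and the claim \eqref{eq:main} reads
\begin{equation}\label{eq:goal}
2\,\Reg\le\alpha\norm{\xb_1-\xb_1^*}^2+\frac{\alpha\beta}{\beta-\alpha}\,C^*_{2,T}.
\end{equation}
Since $\mu\le L$ and $\lambda'\le\lambda$, we have $L+\mu\le\beta\le\alpha+\frac\mu2$.

Write $\sbf_t\triangleq\xb_t-\xb_{t+1}$, $\vb_t\triangleq\xb_{t+1}-\xb_t^*$ and $\gb_t\triangleq\Ab_t\sbf_t/\eta$. The update rule says that $\gb_t=\nabla f_t(\xb_t)$. At the point $\yb_t=\xb_t-\vb_t=\xb_t^*+\sbf_t$, Definitions \ref{def:sc} and \ref{def:sm} give
\begin{equation}\label{eq:sandwich}
f_t(\xb_t)-\gb_t^\top\vb_t+\frac{\mu}{2}\norm{\vb_t}^2\;\le\;f_t(\yb_t)\;\le\;f_t(\xb_t^*)+\frac{L}{2}\norm{\sbf_t}^2 .
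\end{equation}
The eigenvalues of $\Ab_t/\eta$ lie in $[\alpha,\alpha+\frac\mu2]$, so $2(\gb_t-\alpha\sbf_t)^\top\vb_t\le\mu\norm{\sbf_t}\norm{\vb_t}\le\frac\mu2(\norm{\sbf_t}^2+\norm{\vb_t}^2)$. Hence
\begin{equation}\label{eq:round}
\begin{split}
2\big(f_t(\xb_t)-f_t(\xb_t^*)\big)
&\le\Big(L+\frac\mu2\Big)\norm{\sbf_t}^2+2\alpha\,\sbf_t^\top\vb_t-\frac\mu2\norm{\vb_t}^2\\
&\le\alpha\norm{\sbf_t+\vb_t}^2-\beta\norm{\vb_t}^2 ,
\end{split}
\end{equation}
where the second line uses $L+\frac\mu2\le\alpha$ and $-\frac\mu2\le\alpha-\beta$.

Now $\sbf_t+\vb_t=\xb_t-\xb_t^*$, and for $t\ge2$ this equals $\vb_{t-1}-\db_t$, where $\db_t\triangleq\xb_t^*-\xb_{t-1}^*$. Sum \eqref{eq:round} over $t$ and drop $-\beta\norm{\vb_T}^2$. What remains on the right is $\alpha\norm{\xb_1-\xb_1^*}^2$ plus, for each $t=2,\ldots,T$, the term
\[
\alpha\norm{\vb_{t-1}-\db_t}^2-\beta\norm{\vb_{t-1}}^2
=\frac{\alpha\beta\norm{\db_t}^2-\norm{(\beta-\alpha)\vb_{t-1}+\alpha\db_t}^2}{\beta-\alpha}.
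\]
Dropping the subtracted square gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:large}}]
Keep $\sbf_t,\vb_t,\gb_t$ as above, and now set
\[
\alpha\triangleq\frac{\lambda+\lambda'}{2\eta},\qquad
\varepsilon\triangleq\frac{\lambda-\lambda'}{2\eta},\qquad
\beta\triangleq\alpha+\mu-\varepsilon=\frac{\lambda'}{\eta}+\mu .
\]
The two hypotheses on $\eta$ say that $L+\varepsilon\le\alpha$ and $\alpha<\beta$. The eigenvalues of $\Ab_t/\eta$ are within $\varepsilon$ of $\alpha$, so $2(\gb_t-\alpha\sbf_t)^\top\vb_t\le\varepsilon(\norm{\sbf_t}^2+\norm{\vb_t}^2)$. Inequality \eqref{eq:sandwich} holds for every step size, and it gives
\begin{align*}
2\big(f_t(\xb_t)-f_t(\xb_t^*)\big)
&\le(L+\varepsilon)\norm{\sbf_t}^2+2\alpha\,\sbf_t^\top\vb_t-(\mu-\varepsilon)\norm{\vb_t}^2\\
&\le\alpha\norm{\sbf_t+\vb_t}^2-\beta\norm{\vb_t}^2 .
\end{align*}
The last paragraph of the previous proof used only this inequality and $0<\alpha<\beta$. Thus \eqref{eq:goal} holds with the present $\alpha$ and $\beta$, which is \eqref{eq:large}.
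\end{proof}

\end{document}
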